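\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNRf}{\overrightarrow{\mathrm{SNR}}}
\newcommand{\SNRb}{\overleftarrow{\mathrm{SNR}}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\hb}{\overleftarrow{h}}
\newcommand{\Yb}{\overleftarrow{Y}}
\newcommand{\Zb}{\overleftarrow{Z}}

\begin{document}

\title{A Short Proof of the Achievable Nash Region of the Gaussian Interference
Channel with Noisy Output Feedback of Nonzero Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the achievable $\eta$-Nash equilibrium
($\eta$-NE) region that Quintero, Perlaza, Gorce, and Poor obtained for the
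two-user Gaussian interference channel with noisy channel-output feedback. The
proof covers every $\eta\geqslant1$ and all positive feedback gains, however
small, under the conventions of Berry and Tse for the game. A missing feedback
link (zero gain) is not covered. The proof starts from an arbitrary reliable code
and adds a statistical test and a threat to jam. This yields a stronger
statement: every point of the capacity region at which neither rate is more than
$\eta$ below the rate of treating interference as noise lies in the $\eta$-NE
region.
\end{abstract}

\section{Introduction}

Two links that share a Gaussian interference channel (GIC) can be designed
jointly, or each can be left to maximize its own rate. For joint design, the
capacity region is known up to a constant gap without feedback \cite{ETW}, with
perfect feedback \cite{SuhTse}, and with noisy feedback \cite{QPEG}. For selfish
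links, the corresponding object is the $\eta$-Nash equilibrium ($\eta$-NE) region.
It was approximated without feedback by Berry and Tse \cite{BerryTse}, and with
perfect feedback in \cite{PTPH}. For noisy feedback and $\eta\geqslant1$, an
achievable $\eta$-NE region is given in \cite[Theorem~1]{QPGP}.

The proof of that theorem is deferred to the report \cite{Report}. According to
\cite{QPGP} and to the outline for the linear deterministic channel in \cite{LD},
it uses a randomized Han--Kobayashi scheme with five indices per user, four
superposed layers, block Markov encoding, and backward decoding. The rates of the
random indices are tuned so that neither receiver has much room for more
information, and the resulting inequalities are reduced to conditions on
$(R_1,R_2)$.

In this paper, the theorem is proved without looking inside any code. Each
transmitter occasionally sends Gaussian noise and uses its feedback to test
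whether the other one follows the agreed encoder. If the test fails, it jams for
the rest of the block. Two lemmas suffice: a transmitter that stays close to the
agreed encoder conveys little extra information, and closeness can be estimated
through arbitrarily noisy feedback. No rate splitting or elimination of auxiliary
rates is needed, and the upper bounds that \cite[Theorem~1]{QPGP} places on the
rates can be dropped. The argument requires both feedback gains to be positive,
and the game is understood with the conventions of \cite{BerryTse}; see
Remarks~\ref{RemGain} and~\ref{RemGame}.

The ingredients have precedents. Punishment triggered by a cumulative statistic is
due to Radner \cite{Radner}; see \cite{Capitaine} for a recent treatment. Checking
an opponent through rare random moves is a device from repeated games with
unobservable actions \cite{Lehrer}. Threats are used to enforce power allocations
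on the GIC in \cite{EPT}, and secret random symbols restrain the other link in
\cite{BerryTse,PTPH}. In \cite{GravesWong,Cao}, a source detects a misbehaving
relay from the joint statistics of what it sends and receives. The test used here
is a deconvolution kernel in the sense of \cite{SC}. The contribution is to turn
these ideas into a bound on the information rate of every deviation.

\section{Decentralized Gaussian Interference Channel with Noisy Feedback}

Throughout, $\{i,j\}=\{1,2\}$ and $\log$ is to base two. At channel use $t$,
receiver $i$ observes $Y_{i,t}$, and one channel use later transmitter $i$
observes $\Yb_{i,t+1}$, where
\begin{equation}
Y_{i,t}=h_{ii}X_{i,t}+h_{ij}X_{j,t}+Z_{i,t},\qquad
\Yb_{i,t+1}=\hb_{ii}Y_{i,t}+\Zb_{i,t+1}.
\end{equation}
All noise variables are independent standard Gaussians, and the coefficients are
non-negative. Let $\SNRf_i=h_{ii}^2$, $\INR_{ij}=h_{ij}^2$, and
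$\SNRb_i=\hb_{ii}^2\big((h_{ii}+h_{ij})^2+1\big)$. As in \cite{QPGP}, it is assumed
that $\INR_{ij}>1$.

\begin{remark}\label{RemGain}
The setting of \cite{QPGP} is that each pair has a noisy feedback link. This is
taken here to mean $\hb_{11},\hb_{22}>0$. The notation of \cite{QPGP} also admits
$\hb_{ii}=0$, that is, a missing link. Nothing is claimed here about that boundary
case.
\end{remark}

A \emph{configuration} $s_i$ of pair $i$ consists of a block-length $N_i$, a
message set $\mathcal W_i$, a random variable $\Omega_i$ known only to transmitter
$i$ and receiver $i$, an encoder, and a decoder. Its rate is
$R_i=\frac1{N_i}\log|\mathcal W_i|$. Each input is a function of the uniform
message $W_i$, of $\Omega_i$, and of the feedback already received about the
current block. (The first feedback sample of a block in \cite{QPGP} is pure noise
and is counted as part of $\Omega_i$.) In every block,
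$\sum_t\E[X_{i,t}^2]\leqslant N_i$.

A configuration is reused in consecutive blocks, with fresh $W_i$ and $\Omega_i$.
Hence, the system restarts after each \emph{period} of $N_1N_2$ channel uses.
Receiver $i$ may use all its outputs in the period, and $p_i(s_1,s_2)$ denotes the
largest message error probability among its blocks.

\begin{definition}[Capacity Region]
The capacity region $\mathcal C$ is the set of limits of rate pairs of
configurations whose common block-length tends to infinity and whose error
probabilities tend to zero.
\end{definition}

The set $\mathcal C$ is closed and, by time sharing, convex. It contains the origin
and the pair $(\ell_1,\ell_2)$ obtained by treating interference as noise, where
\begin{equation}
\ell_i=\frac12\log\left(1+\frac{\SNRf_i}{1+\INR_{ij}}\right).
\end{equation}
Let $\underline{\mathcal C}$ be the achievable region of \cite[Theorem~2]{QPEG} for
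jointly designed links, in terms of which \cite[Theorem~1]{QPGP} is stated. The
only property of it used below is $\underline{\mathcal C}\subseteq\mathcal C$.

\section{Game Formulation}

The players are the two pairs, and their actions are their configurations. Given a
threshold $\epsilon>0$, the utility $u_i(s_1,s_2)$ equals $R_i$ if
$p_i(s_1,s_2)<\epsilon$, and zero otherwise.

\begin{definition}[$\eta$-Nash Equilibrium]
The profile $(s_1^*,s_2^*)$ is an $\eta$-NE if
$u_i(s_i,s_j^*)\leqslant u_i(s_i^*,s_j^*)+\eta$ for both $i$ and every
configuration $s_i$, of any block-length.
\end{definition}

\begin{definition}[$\eta$-NE Region]
The region $\mathcal N_\eta$ is the closure of the set of pairs in $\mathcal C$
that, for every sufficiently small $\epsilon$, are the utilities of an $\eta$-NE.
\end{definition}

\begin{remark}\label{RemGame}
The reuse of configurations, the way rates are counted, the quantifier on
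$\epsilon$, and the closure all follow \cite[Section~II]{BerryTse}, whose game
\cite{QPGP} extends. In \cite{QPGP}, the shorter block is formally padded with
zeros instead. Applied to deviations, this would let a pair simply outlast the
other, and would force $R_i\geqslant\frac12\log(1+\SNRf_i)-\eta$ at every
equilibrium, whatever the interference. That reading is therefore not adopted.
\end{remark}

\section{Main Results}

\subsection{Achievable $\eta$-Nash Equilibrium Region}

The following functions are taken from \cite{QPGP}:
\begin{subequations}
\begin{align}
b_{1,i}(\rho)&=\SNRf_i+2\rho\sqrt{\SNRf_i\INR_{ij}}+\INR_{ij},\qquad
b_{2,i}(\rho)=(1-\rho)\INR_{ij}-1,\\
a_{2,i}(\rho)&=\tfrac12\log\big(b_{1,i}(\rho)+1\big)-\tfrac12,\\
a_{3,i}(\rho,\mu)&=\frac12\log
\frac{\SNRb_i\big(b_{2,i}(\rho)+2\big)+b_{1,i}(1)+1}
{\SNRb_i\big((1-\mu)b_{2,i}(\rho)+2\big)+b_{1,i}(1)+1},\label{Eqa3}\\
a_{4,i}(\rho,\mu)&=\tfrac12\log\big((1-\mu)b_{2,i}(\rho)+2\big)-\tfrac12.
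\end{align}
\end{subequations}
Call $(\rho,\mu_1,\mu_2)\in[0,1]^3$ \emph{admissible} if
$\rho\leqslant1-\max(1/\INR_{12},1/\INR_{21})$. The region
$\underline{\mathcal N}_\eta$ of \cite[Theorem~1]{QPGP} is the closure of the set
of pairs in $\underline{\mathcal C}$ that satisfy
\begin{equation}\label{EqLower}
R_i\geqslant\big(a_{2,i}(\rho)-a_{3,i}(\rho,\mu_j)-a_{4,i}(\rho,\mu_j)-\eta\big)^+,
\qquad i\in\{1,2\},
\end{equation}
together with certain upper bounds on $R_1$, $R_2$, and $R_1+R_2$. The next
statement omits the upper bounds and asks for \eqref{EqLower} at a single triple.
It thus covers $\underline{\mathcal N}_\eta$ whether the conditions in \cite{QPGP}
are imposed for one admissible triple or for all of them.

\begin{theorem}\label{ThmSource}
Let $\eta\geqslant1$ and $\hb_{11},\hb_{22}>0$. Every pair in
$\underline{\mathcal C}$ that satisfies \eqref{EqLower} for some admissible triple
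belongs to $\mathcal N_\eta$. In particular,
$\underline{\mathcal N}_\eta\subseteq\mathcal N_\eta$.
\end{theorem}

Theorem~\ref{ThmSource} is a special case of the following result, which is proved
in Section~\ref{SecProof}.

\begin{theorem}\label{ThmMain}
Let $\eta\geqslant1$ and $\hb_{11},\hb_{22}>0$. Every $(R_1,R_2)\in\mathcal C$ with
$R_i\geqslant\ell_i-\eta$ for both $i$ belongs to $\mathcal N_\eta$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{ThmSource}]
For an admissible triple, $b_{2,i}(\rho)\geqslant0$. The fraction in \eqref{Eqa3}
is then at least one, so deleting $b_{1,i}(1)+1$ from its numerator and denominator
does not decrease it. Hence,
\[
a_{3,i}(\rho,\mu_j)+a_{4,i}(\rho,\mu_j)
\leqslant\tfrac12\log\big(b_{2,i}(\rho)+2\big)-\tfrac12
\leqslant\tfrac12\log(1+\INR_{ij})-\tfrac12.
\]
Since $a_{2,i}(\rho)\geqslant\frac12\log(1+\SNRf_i+\INR_{ij})-\frac12$, condition
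\eqref{EqLower} implies $R_i\geqslant\ell_i-\eta$, and Theorem~\ref{ThmMain}
applies.
\end{IEEEproof}

\subsection{Relation to the Impossibility Region}

By \cite[Theorem~2]{QPGP}, which is neither used nor reproved here, the conditions
$R_i\geqslant\ell_i-\eta$ are necessary at an $\eta$-NE. Theorem~\ref{ThmMain}
shows that, for $\eta\geqslant1$ and positive feedback gains, no other point of
$\mathcal C$ can be excluded. This differs from the linear deterministic channel,
whose $\eta$-NE region has additional upper bounds \cite{LD}. In that model the
feedback erases the lowest signal levels, whereas Gaussian noise only makes their
statistics slower to estimate.

\section{Proof of Theorem~\ref{ThmMain}}\label{SecProof}

\subsection{Preliminaries}\label{SecPrelim}

\emph{Rules.} Transmitter $i$ knows its own inputs, so its feedback is equivalent to
\begin{equation}
V_{i,t}=X_{j,t}+G_{i,t},\qquad
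G_{i,t}=\big(Z_{i,t}+\Zb_{i,t+1}/\hb_{ii}\big)/h_{ij}.
\end{equation}
Let $\sigma_i^2$ be the variance of $G_{i,t}$. Time will be divided into
\emph{slots} of $n$ channel uses, and bold letters denote the vectors of one slot.
A \emph{rule} is a measurable map $\xi:\R^n\to\R^n$ whose $t$-th component depends
only on the first $t-1$ components of its argument. Given its messages, its
randomness, and the earlier slots, any transmitter $i$ sends
$\bs X_i=\xi(\bs V_i)$ for some rule $\xi$.

\emph{Concatenation.} Let $0<\kappa<1/7$. Greedy selection \cite{Gilbert} gives an
outer code in $\mathbb Z_M^K$ with at least $2^{-K}M^{(1-6\kappa)K}$ words and
minimum Hamming distance above $6\kappa K$, since each selected word excludes at
most $2^KM^{6\kappa K}$ words. Let each pair send a word of such a code through $K$
uses of an inner code with $M$ messages, after adding to each symbol an independent
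uniform dither taken from $\Omega_i$. The $K$ uses are then independent and
identically distributed (i.i.d.). If each fails with probability at most $2\kappa$,
then with probability tending to one as $K\to\infty$, fewer than $3\kappa K$ fail
and the outer word is recovered.

\emph{Bounded deterministic codes.} Every point of $\mathcal C$ is approached, with
$n\to\infty$ and vanishing error probabilities, by codes in which transmitter $i$
sends message $m$ through a rule $f_{i,m}$ satisfying
\begin{equation}\label{EqEnergy}
\|f_{i,m}(\bs v)\|^2\leqslant n\qquad\text{for all $m$ and $\bs v$.}
\end{equation}
To see this, concatenate $K$ uses of a code of length $n_0$ with error
probabilities at most $\kappa$, append $\lceil\kappa Kn_0\rceil$ idle channel uses,
and call the total length $n$. Silence a transmitter as soon as its energy is about
to exceed $n$. By the law of large numbers, this happens with vanishing probability
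as $K\to\infty$. Then fix $\Omega_1$ and $\Omega_2$ at values that do not increase
the sum of the error probabilities. The loss in rate vanishes as $\kappa\to0$ and
$n_0\to\infty$.

\subsection{Choice of the Inner Code}

Move the pair $R=(R_1,R_2)$ of Theorem~\ref{ThmMain} slightly towards
$(\ell_1,\ell_2)$, and then decrease its positive coordinates slightly. Since
$\mathcal N_\eta$ is closed, it suffices to treat a rational $R$ with
$R_i+\eta>\ell_i$ and $R/(1-7\kappa)\in\mathcal C$ for all small $\kappa>0$. Fix
such a $\kappa$ with $R_i/(1-7\kappa)<R_i+\frac14$ for both $i$. Define
\begin{equation}
\lambda_i=\frac{\log e}{2}\cdot\frac{\SNRf_i}{1+\SNRf_i+\INR_{ij}}<\frac34,\qquad
U_i=\max\big(\ell_i,\;R_i+\tfrac14+\lambda_i\big).
\end{equation}
As $\eta\geqslant1$, there is a $\delta>0$ such that
\begin{equation}\label{EqDelta}
U_i+4\delta\leqslant R_i+\eta,\qquad i\in\{1,2\}.
\end{equation}
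The covariance matrix $\Sigma_i$ of $(G_{i,t},G_{j,t},Z_{i,t})$ is nonsingular. Let
$c_i=\frac{\log e}2\,(0,1,h_{ii})\,\Sigma_i^{-1}(0,1,h_{ii})^{\mathsf T}>0$. Among
the codes satisfying \eqref{EqEnergy} that approach $R/(1-7\kappa)$, fix one with
$n>1/\delta$, error probabilities at most $\kappa$, and message sets
$\mathbb Z_{M_i}$ such that
\begin{equation}\label{EqSizes}
nR_i\leqslant\big((1-6\kappa)\log M_i-1\big)^+,\qquad
\log M_i+2+(3+c_i)\sqrt n\leqslant n\big(R_i+\tfrac14\big).
\end{equation}

In each slot, transmitter $j$ will be in one of two modes. In \emph{code mode}, it
uses the rule $f_{j,m}$ with $m$ uniform. In \emph{noise mode}, it sends i.i.d.\
standard Gaussian symbols. The departure of a rule $\xi$ of transmitter $i$ from
the inner code is measured by
\begin{equation}
\Delta(\xi)=\E\big[\min\big(1,d(\bs V,\xi(\bs V))\big)\big],\qquad
d(\bs v,\bs x)=\min_m\|\bs x-f_{i,m}(\bs v)\|.
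\end{equation}
Here $\bs V$ is a centered Gaussian vector with covariance $(1+\sigma_i^2)I$, which
is the law of $\bs V_i$ when transmitter $j$ is in noise mode.

\subsection{Two Lemmas on a Single Slot}

The first lemma bounds the information that a rule can convey.

\begin{lemma}\label{LemInfo}
There exist a distribution $Q$ on $\R^n$ and a constant $B$ with the following
property. Let transmitter $i$ use any rule $\xi$, let $P$ be the law of $\bs Y_i$,
and suppose that $\mathcal E=\E\|\bs X_i\|^2$ is finite. Then,
\begin{equation}
D(P\|Q)\leqslant nU_i+\lambda_i(\mathcal E-n)+
\begin{cases}
\delta n&\text{if transmitter $j$ is in noise mode,}\\
\delta\mathcal E+B\Delta(\xi)&\text{if transmitter $j$ is in code mode.}
\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The distribution is $Q=\frac12(Q_0+Q_1)$, with $Q_0$ and $Q_1$ defined below. Thus
$D(P\|Q)\leqslant1+D(P\|Q_k)$ for $k\in\{0,1\}$.

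\emph{Noise mode.} Let $Q_0$ be the centered Gaussian law with covariance $\nu I$,
where $\nu=1+\SNRf_i+\INR_{ij}$. The term $h_{ij}X_{j,t}+Z_{i,t}$ is independent of
the past, which determines $X_{i,t}$. Hence,
$h(\bs Y_i)\geqslant\frac n2\log\big(2\pi e(1+\INR_{ij})\big)$ and
$\E\|\bs Y_i\|^2=\SNRf_i\,\mathcal E+n(1+\INR_{ij})$. It follows that
\[
D(P\|Q_0)=\frac n2\log(2\pi\nu)+\frac{\log e}{2\nu}\E\|\bs Y_i\|^2-h(\bs Y_i)
\leqslant n\ell_i+\lambda_i(\mathcal E-n).
\]
This suffices, because $\ell_i\leqslant U_i$ and $1<\delta n$.

\emph{Code mode.} Write $\gamma_\Lambda$ for the centered Gaussian density on
$\R^k$ with covariance $\Lambda$. For $\alpha>1$, every Euclidean norm satisfies
$|z+u|^2/\alpha\leqslant|z|^2+|u|^2/(\alpha-1)$. Therefore,
\begin{equation}\label{EqGauss}
\ln\frac{\gamma_\Lambda(z)}{\gamma_{\alpha\Lambda}(z+u)}
\leqslant\frac k2\ln\alpha+\frac{u^{\mathsf T}\Lambda^{-1}u}{2(\alpha-1)}.
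\end{equation}
Condition on the message $m'$ of transmitter $j$. For a rule $\xi$ and
$\alpha\geqslant1$, define
\[
\pi_{\xi,\alpha}(\bs v_i,\bs v_j,\bs y)=\prod_{t=1}^n\gamma_{\alpha\Sigma_i}
\big(v_{i,t}-x_{j,t},\;v_{j,t}-x_{i,t},\;y_t-h_{ii}x_{i,t}-h_{ij}x_{j,t}\big),
\]
where $\bs x_i=\xi(\bs v_i)$ and $\bs x_j=f_{j,m'}(\bs v_j)$. The inputs at time
$t$ depend only on earlier variables. Hence, $\pi_{\xi,\alpha}$ is a probability
density, and $\pi_{\xi,1}$ is the density of $(\bs V_i,\bs V_j,\bs Y_i)$. By
\eqref{EqGauss}, for any rule $\xi'$ and $\alpha>1$,
\begin{equation}\label{EqRatio}
\log\frac{\pi_{\xi,1}}{\pi_{\xi',\alpha}}\leqslant\frac{3n}2\log\alpha
+\frac{c_i}{\alpha-1}\|\xi(\bs v_i)-\xi'(\bs v_i)\|^2.
\end{equation}
Let $\alpha_0=1+1/\sqrt n$ and $\alpha_1=1+c_i/\delta$, write $0$ for the silent
rule, and set
\[
q=\frac1{2M_i}\sum_m\pi_{f_{i,m},\alpha_0}+\frac12\,\pi_{0,\alpha_1}.
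\]
Where $d(\bs v_i,\bs x_i)\leqslant1$, keep only the term of $q$ with the nearest
$f_{i,m}(\bs v_i)$. Elsewhere, keep only the last term. Then \eqref{EqRatio} gives,
at every point,
\begin{equation}\label{EqPoint}
\log\frac{\pi_{\xi,1}}q\leqslant1+\log M_i+(3+c_i)\sqrt n+\delta\|\bs x_i\|^2
+\frac{3n}2(\log\alpha_1)\,\mathbf 1\{d(\bs v_i,\bs x_i)>1\}.
\end{equation}

To bound the probability of the last event, condition also on $\bs G_j$. Then
$\bs X_j=\chi(\bs V_i)$ for the rule $\chi(\bs v)=f_{j,m'}(\xi(\bs v)+\bs G_j)$, so
$\bs V_i$ has density $\gamma_{\sigma_i^2I}(\bs v-\chi(\bs v))$. By
\eqref{EqEnergy} and \eqref{EqGauss} with $\alpha=1+\sigma_i^{-2}$, this density is
at most $A\,\gamma_{(1+\sigma_i^2)I}(\bs v)$, where
$A=\big(e(1+\sigma_i^{-2})\big)^{n/2}$. Consequently,
\begin{equation}\label{EqTransfer}
\Pr\big[d(\bs V_i,\bs X_i)>1\big]\leqslant A\,\Delta(\xi).
\end{equation}
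Note that this holds even for a rule that tries to recognize the mode during the
slot.

Let $Q_1$ be the $\bs y$-marginal of $q$, averaged over $m'$. It does not depend on
$\xi$. Take expectations in \eqref{EqPoint}, and use data processing,
\eqref{EqSizes}, and \eqref{EqTransfer}. With $B=\frac{3n}2A\log\alpha_1$, this
gives
\[
1+D(P\|Q_1)\leqslant n\big(R_i+\tfrac14\big)+\delta\mathcal E+B\Delta(\xi).
\]
Finally,
$n(R_i+\frac14)\leqslant n(U_i-\lambda_i)\leqslant nU_i+\lambda_i(\mathcal E-n)$.
\end{IEEEproof}

The second lemma shows that transmitter $j$ can estimate $\Delta(\xi)$ from what it
sends and hears.

\begin{lemma}\label{LemTest}
For every $\theta>0$, there is a bounded Lipschitz function $T_j$ on $\R^{2n}$ such
that, when transmitter $j$ is in noise mode and transmitter $i$ uses any rule
$\xi$,
\begin{equation}
\big|\E[T_j(\bs X_j,\bs V_j)]-\Delta(\xi)\big|\leqslant\theta.
\end{equation}
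\end{lemma}

\begin{IEEEproof}
The vectors $\bs G'=\sigma_i^2\bs X_j-\bs G_i$, $\bs V_i=\bs X_j+\bs G_i$, and
$\bs G_j$ are jointly Gaussian and uncorrelated, and hence independent.
Transmitter $j$ knows
\begin{equation}\label{EqBlur}
\big((1+\sigma_i^2)\bs X_j,\;\bs V_j\big)
=\big(\bs V_i,\;\xi(\bs V_i)\big)+(\bs G',\bs G_j),
\end{equation}
which is the input and the output of the rule, blurred by independent Gaussian
noise. Let $\gamma$ be the density of this noise.

Lipschitz functions are dense in $L^1$ of a Gaussian measure. Choose Lipschitz maps
$g_m$ with $\sum_m\E\|f_{i,m}(\bs V_i)-g_m(\bs V_i)\|\leqslant\theta/3$. The
function $\phi(\bs v,\bs x)=\min\big(1,\min_m\|\bs x-g_m(\bs v)\|\big)$ is bounded
and Lipschitz, and
$\big|\E[\phi(\bs V_i,\xi(\bs V_i))]-\Delta(\xi)\big|\leqslant\theta/3$ for every
$\xi$.

Take a real function $k$ on $\R^{2n}$ of integral one whose Fourier transform is
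smooth and compactly supported. Since $\phi$ is Lipschitz, $k$ can be rescaled so
that $\|\phi*k-\phi\|_\infty\leqslant\theta/3$. The quotient $\hat k/\hat\gamma$ is
also smooth and compactly supported, so $k=\psi*\gamma$ for a real Schwartz
function $\psi$. Set $T_j(\bs x,\bs v)=(\phi*\psi)\big((1+\sigma_i^2)\bs x,\bs v\big)$.
By \eqref{EqBlur},
\[
\E[T_j(\bs X_j,\bs V_j)]=\E\big[(\phi*k)(\bs V_i,\xi(\bs V_i))\big],
\]
which is within $2\theta/3$ of $\Delta(\xi)$.
\end{IEEEproof}

\subsection{The Equilibrium Configurations}

Let $B$ be the larger of the constants of Lemma~\ref{LemInfo} for the two pairs.
Fix $\theta\in(0,\kappa/2]$ with $5B\theta\leqslant\delta n$, and take $T_1$ and
$T_2$ from Lemma~\ref{LemTest}. Both pairs use the block-length $N=nK$, where $K$
is large, $NR_1$ and $NR_2$ are integers, and
$2\|T_j\|_\infty/\theta\leqslant\theta K$ for both $j$.

In the configuration $s_j^*$, the message is mapped to a dithered outer word of
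length $K$, as in Section~\ref{SecPrelim}. By \eqref{EqSizes}, the outer code can
be taken to have exactly $2^{NR_j}$ words. Receiver $j$ applies the inner decoder
to every slot and then decodes the outer code.

Transmitter $j$ gives each slot $b$ of the block a score $S_b$. Slot $b$ is
\emph{active} if
\begin{equation}\label{EqActive}
S_1+\dots+S_a\leqslant3\theta K\qquad\text{for all }a\leqslant b-2,
\end{equation}
where the lag allows for the feedback delay. The transmitter acts as follows.
\begin{itemize}
\item In an active slot, it \emph{probes} with probability $\theta$, independently
of everything else: it uses noise mode and sets
$S_b=T_j(\bs X_j,\bs V_j)/\theta$. Otherwise, it sends the $b$-th dithered symbol in
code mode and sets $S_b=0$.
\item In an inactive slot, it uses noise mode and sets $S_b=0$.
\end{itemize}
By \eqref{EqEnergy}, $s_j^*$ meets the power constraint against every opponent.

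\subsection{Reliability}

Let both pairs follow these configurations, and suppose first that every slot is
treated as active. The slots are then i.i.d. An inner symbol is decoded wrongly
with probability at most $\kappa+2\theta\leqslant2\kappa$, so both outer words are
recovered with probability tending to one as $K\to\infty$.

Unless it probes, transmitter $i$ uses a rule with $\Delta=0$. When it probes, it
uses a random constant rule, for which $\Delta\leqslant1$. By Lemma~\ref{LemTest},
the scores of transmitter $j$ thus have mean at most $2\theta$. Kolmogorov's
maximal inequality gives
\[
\Pr\Big[\max_{a\leqslant K}(S_1+\dots+S_a)>3\theta K\Big]
\leqslant\frac{\|T_j\|_\infty^2}{\theta^4K}.
\]
Outside these two events, one for each $j$, enforcing \eqref{EqActive} changes
nothing. Hence, for every $\epsilon>0$ and all large $K$, the utilities of
$(s_1^*,s_2^*)$ are $(R_1,R_2)$.

\subsection{Unilateral Deviations}

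Let pair $i$ use against $s_j^*$ any configuration with block-length $N'$, rate
$R'$, and $p_i<\epsilon\leqslant\frac12$. A period has $N'N$ channel uses. It
contains $N$ blocks of pair $i$, $N'$ blocks of pair $j$, and $N'K$ slots. Let $W$,
$\Omega$, and $Y$ collect the messages, the randomness, and the outputs of pair $i$
in the period.

Let $H_b$ consist of $W$, $\Omega$, and all modes, inputs, and noises of the slots
before $b$. It determines the rule $\xi_b$ of transmitter $i$ in slot $b$, and
whether that slot is active. If it is, Lemma~\ref{LemTest} gives
$\E[S_b\mid H_b]\geqslant\Delta(\xi_b)-\theta$. Applying \eqref{EqActive} to the
last active slot of a block shows that the total score of the block is at most
$3\theta K+2\|T_j\|_\infty/\theta\leqslant4\theta K$. Therefore, in each block of
pair $j$,
\begin{equation}\label{EqBudget}
\E\Big[\sum_{b\text{ active}}\Delta(\xi_b)\Big]\leqslant5\theta K.
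\end{equation}

Let $H_b'$ be $H_b$ together with the mode of transmitter $j$ in slot $b$, and let
$P_b$ be the conditional law of that slot's output $\bs Y_{i,b}$ given $H_b'$. The
dither and the noises of slot $b$ are independent of $H_b'$, so
Lemma~\ref{LemInfo} applies to $P_b$. Code mode occurs only in active slots, and
the expected energy of transmitter $i$ over the period is at most $N'N$. The chain
rule, Lemma~\ref{LemInfo}, and \eqref{EqBudget} now yield
\begin{align*}
I(W;Y\mid\Omega)&\leqslant\sum_bI(H_b';\bs Y_{i,b})
\leqslant\sum_b\E\big[D(P_b\|Q)\big]\\
&\leqslant N'N(U_i+2\delta)+5B\theta KN'\leqslant N'N(U_i+3\delta).
\end{align*}
Fano's inequality, applied to each of the $N$ messages, gives
$I(W;Y\mid\Omega)\geqslant N\big((1-\epsilon)N'R'-h_2(\epsilon)\big)$, where $h_2$
is the binary entropy function. Hence,
\begin{equation}
R'\leqslant\frac{U_i+3\delta+h_2(\epsilon)}{1-\epsilon}.
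\end{equation}
By \eqref{EqDelta}, the right-hand side is at most $R_i+\eta$ for all $\epsilon$
below a threshold that depends neither on $K$ nor on the deviation. For each such
$\epsilon$ and all large $K$, the profile $(s_1^*,s_2^*)$ is therefore an $\eta$-NE
with utilities $(R_1,R_2)$. This completes the proof of Theorem~\ref{ThmMain}.
\hfill$\blacksquare$

\begin{remark}
If $\Omega_j$ must be integer-valued, as in \cite{QPGP}, round the Gaussian symbols
of noise mode towards zero on a fine grid. They remain centered, with power at most
one. The map $\bs x\mapsto\E[T_j(\bs x,\xi(\bs x+\bs G_i)+\bs G_j)]$ is Lipschitz
uniformly in $\xi$, because $T_j$ is bounded and Lipschitz and the law of
$\bs x+\bs G_i$ is Lipschitz in total variation. Moreover, by lower semicontinuity
of mutual information, $h(h_{ij}X_{j,t}+Z_{i,t})$ tends to its Gaussian value as
the grid is refined. The margins $\delta n-1$ in Lemma~\ref{LemInfo} and $\theta/3$
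in Lemma~\ref{LemTest} thus absorb the rounding.
\end{remark}

\section{Conclusions}

For $\eta\geqslant1$ and positive feedback gains, and under the conventions of
\cite{BerryTse}, the achievable $\eta$-NE region of \cite{QPGP} has been obtained
by adding a test and a threat to an arbitrary reliable code. The same argument
reaches every point of the capacity region with $R_i\geqslant\ell_i-\eta$ for both
$i$. The block-lengths it requires are very large and grow without bound as a
feedback gain tends to zero, so it gives no result for a missing feedback link.

\end{document}
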